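\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\BT}{\mathcal{B}^T}
\newcommand{\BF}{\mathcal{B}^F}
\newcommand{\BP}{\mathcal{B}_{\mathcal{G},\phi}}
\newcommand{\DT}{\mathcal{D}^T}
\newcommand{\DF}{\mathcal{D}^F}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXP}{\mathbf{EXPTIME}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}

\title{Breaking Points in Stochastic Games with Disturbances:\\
How Hard Is the Worst Case?}
\author{Claude}
\date{Autonomous unpublished manuscript}

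\begin{document}
\maketitle

\begin{abstract}
The worst-case breaking point of a strategy records how many of its decisions an
adversary must override, and at what frequency, to violate a probabilistic safety
or reachability objective. Grover et al.\ state that comparing the optimal
worst-case breaking point of a stochastic game with a pair $(t,f)$ is in $\PSPACE$.
We give a short proof of the stronger bound $\NP$, for $t$ either infinite or
written in unary. It rests on one fixed-point argument and one use of convexity,
and needs no end components, quadratic programs, or mean-payoff solvers.
A separate reduction shows that for $t$ in binary the problem is $\EXP$-complete.
Under that encoding, the $\PSPACE$ statement therefore holds if and only if
$\PSPACE=\EXP$.
\end{abstract}

\section{Introduction and Motivation}

A controller is usually verified on the assumption that its commands are carried
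out. Once it is deployed, a slipping wheel or a faulty valve may replace a command
by something else. Two controllers that meet the same specification can differ
greatly in how many such faults they survive, and one would like to find the
controller that survives the most.

\paragraph{Breaking Points.}
Grover, Zubia, Chakraborty, Azeem, Jansen, and K\v{r}et\'insk\'y~\cite{grover}
formalize this question for stochastic games. An adversary may override the
controller's actions by \emph{disturbances}, and it breaks a strategy by pushing
the probability of success down to a given threshold. The \emph{transient}
breaking point is the least number of disturbances per run that suffices, and the
\emph{frequency} breaking point is the least long-run rate. Their main result on
the worst case~\cite[Theorem~4]{grover} says that one can decide in $\PSPACE$
whether the optimal pair of breaking points is at least $(t,f)$. Evaluating a given
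pure memoryless strategy~\cite[Theorem~3]{grover} is a special case. Their results
on expected breaking points are not considered here.

\paragraph{Two Routes to the Bound.}
The proof in~\cite{grover} unfolds the game by a counter, makes it stopping and
binary branching, and solves a sequence of quadratic programs with an $\NP$ oracle.
For frequencies, it decomposes another game into maximal end components, solves a
mean-payoff problem in each, and removes them one at a time.

We instead multiply the rewards in the Bellman equation by $1/n$ and clip its
right-hand side to $[0,1]$. As $n$ grows, the fixed points yield memoryless
strategies for both sides, together with linear inequalities that certify them.
This settles frequencies, for safety and reachability at once. It also solves the
game up to the first disturbance, which we iterate to handle a finite budget.
By convexity, a single step of this iteration can certify all finite budgets.

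\paragraph{Assumptions on the Encoding.}
The statement in~\cite{grover} does not say how a finite $t$ is written. Its proof
invokes a lemma for unary budgets, while the discussion of strategy evaluation
claims polynomial space in general. The iteration there keeps only one vector at a
time, but after $t$ rounds the entries may have a number of bits proportional to
$t$. We prove the theorem for unary and infinite $t$. We do not prove it for binary
$t$, and we show that doing so would prove $\PSPACE=\EXP$.

\begin{table}[t]
\centering
\caption{Deciding lower bounds on the optimal worst-case breaking point, for
safety and reachability. Here $\natural$ stands for ``unbreakable''.}
\label{tab:overview}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Question} & \textbf{Method} & \textbf{Complexity}\\
\midrule
$\BT\ge t$, $t$ in unary & $t$ memoryless strategies (Lemma~\ref{lem:finite}) & in $\NP$\\
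$\BT\ge\omega$ & one strategy, two vectors (Lemma~\ref{lem:omega}) & in $\NP$\\
$\BF\ge f$, or $\BT=\natural$ & one linear program (Lemma~\ref{lem:freq}) & in $\NP$\\
\midrule
$\BT\ge t$, $t$ in binary & iterated circuits (Theorem~\ref{thm:binary}) & $\EXP$-complete\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Summary of Our Contribution:}
\begin{itemize}
\item We prove that the problem is in $\NP$, and hence in $\PSPACE$, when $t$ is
unary or infinite (Theorem~\ref{thm:main}). The probabilities and $f$ are in
binary, and strategies may use randomization and unbounded memory. The proof also
shows that an optimally resilient strategy exists.
\item We prove that the problem is $\EXP$-complete when $t$ is in binary
(Theorem~\ref{thm:binary}). This result accounts for the restriction on $t$ and is
not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}
Table~\ref{tab:overview} lists the cases. Full proofs are in the appendices.

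\paragraph{Related Work.}
Resilience against intermittent disturbances originates in non-stochastic
games~\cite{dallal,neider}. We take the stochastic model from~\cite{grover}, along
with the idea of raising the budget one disturbance at a time. The same iteration
computes quantiles in Markov decision processes (MDPs)~\cite{ummels}.

The closest precedent for our treatment of frequencies is due to Br\'azdil,
Bro\v{z}ek, and Etessami~\cite{bbe}. They show that memoryless strategies optimize
the probability of a positive mean payoff in stochastic games with rewards in
$\{-1,0,1\}$, and they place the threshold problem in $\NP\cap\mathbf{coNP}$. Their
proof uses general theorems on tail and submixing objectives and a transfer from
one player to two; see also~\cite{gk}. Section~\ref{sec:cert} obtains a statement
of this kind directly. The device of passing to a subsequence on which the greedy
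strategies are constant comes from the vanishing-discount
method~\cite{blackwell,ll}. Our certificates are modeled on the gain and bias
inequalities for MDPs~\cite{puterman} and on stochastic invariants paired with a
second supermartingale~\cite{cnz,agr}.

Our lower bound builds on Balaji et al.~\cite{balaji}, who prove that recognizing
an optimal first action in a finite-horizon MDP is $\EXP$-complete. They also point
out that value iteration can produce exponentially long numbers. Their problem
compares two values with each other, whereas ours compares one value with a short
rational. Haase and Kiefer~\cite{hk} identify the length of the threshold as an
obstacle to hardness for budget problems in MDPs. We get around it using both
players.

\section{Preliminaries}\label{sec:prelims}

Inequalities, maxima, minima, and convexity of vector-valued expressions are meant
coordinatewise.

\subsection{Stochastic Games with Disturbances}

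\begin{definition}[\cite{grover}]
A \emph{stochastic game with disturbances} (SGD) $\mathcal G$ has a finite state
set $S=S_1\uplus S_2$ and an initial state $s_0$. Each state $s$ has a finite
nonempty set $Av(s)$ of ordinary actions. Each $s\in S_1$ also has a finite,
possibly empty set $Av^D(s)$ of disturbances. An action $a$ of either kind at $s$
has a successor distribution $T(s,a)$.
\end{definition}
For $x\in\mathbb R^S$ we write $T_{s,a}x=\sum_{s'}T(s,a)(s')\,x(s')$.

\paragraph{Strategies.}
Player~1 faces an \emph{adversary}, who combines Player~2 and the disturbance
strategy of~\cite{grover}. In $S_2$ the adversary picks the action. In $S_1$ it
either executes a disturbance or passes, in which case the action picked by
Player~1 is executed. Strategies $\pi$ of Player~1 and $\tau$ of the adversary may
be randomized and may depend on all earlier states and executed actions. They
induce a measure $\prob^{\pi,\tau}_s$ on runs $X_0a_0X_1a_1\dots$ with $X_0=s$.
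\emph{Positional} means pure and memoryless.

\paragraph{Specifications.}
An objective $\phi$ is either $\prob(\square\neg B)>p$ (safety) or
$\prob(\lozenge G)>p$ (reachability). As in~\cite{grover}, the states of $B$ and
$G$ are sinks, whose only action is an ordinary self-loop. Put $H=B$ for safety and
$H=S\setminus G$ for reachability. We only use that $H$ or its complement consists
of sinks. Thus every run eventually stays inside $H$ or eventually stays outside
$H$. Let $L$ be the set of runs of the first kind, the \emph{lost} runs, and put
$q=1-p$. We say that $\tau$ \emph{breaks} $\pi$ if
$\prob^{\pi,\tau}_{s_0}(L)\ge q$.

\paragraph{Rewards and Costs.}
For a real function $r$ on state-action pairs, the mean payoff of a run is
$\MP_r=\limsup_n\frac1n\sum_{i<n}r(X_i,a_i)$. Let $C(s,a)$ be $1$ for
disturbances and $0$ otherwise. The number and the frequency of disturbances are
\[
\DT=\sum_{i\ge0}C(X_i,a_i),\qquad
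\DF=\liminf_{n\to\infty}\frac1n\sum_{i<n}C(X_i,a_i).
\]

\subsection{Breaking Points}

\begin{definition}[\cite{grover}]
The \emph{worst-case transient} and \emph{frequency breaking points} of $\pi$ are
\[
\BT(\pi)=\inf_{\tau\text{ breaks }\pi}\operatorname{ess\,sup}\DT,\qquad
\BF(\pi)=\inf_{\tau\text{ breaks }\pi}\operatorname{ess\,sup}\DF,
\]
with essential suprema under $\prob^{\pi,\tau}_{s_0}$. An infinite value is written
$\omega$. If nothing breaks $\pi$, both are $\natural$, which exceeds $\omega$ and
all reals. The optimal breaking point is $\BP=(\BT,\BF)$, where
$\BT=\sup_\pi\BT(\pi)$ and $\BF=\sup_\pi\BF(\pi)$.
\end{definition}

The problem is to decide whether $\BP\ge(t,f)$, where
$t\in\mathbb N\cup\{\omega,\natural\}$ and $f\in\mathbb Q\cup\{\natural\}$. Our
results hold for both the componentwise and the lexicographic order on pairs.
Input probabilities are rational, and all numbers other than $t$ are always in
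binary.

\paragraph{Standard Tools.}
Besides elementary facts on polyhedra, the proof of Theorem~\ref{thm:main} uses two
textbook results. First, uniformly bounded martingale differences $\Delta_i$
satisfy $\frac1n\sum_{i<n}\Delta_i\to0$ almost surely~\cite{williams}. Second,
linear programs can be solved in polynomial time~\cite{schrijver}, and so maximal
and minimal reachability probabilities in MDPs can be computed in polynomial
time~\cite[Section~10.6]{bk}.

\section{Certificates for Games with Disturbances}\label{sec:cert}

In this section, transition probabilities may be arbitrary reals. Given a
positional strategy $\alpha$ of either side, call an action \emph{possible} at $s$
if it can be executed there when that side follows $\alpha$.

\begin{definition}
A \emph{certificate} for a reward $r$ is a tuple $(\alpha,W,w,h)$, where $\alpha$
is a positional strategy of either side, $W\subseteq S$, $w\in[0,1]^S$, and
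$h\in\mathbb R^S$, such that $w=1$ on $W$ and
\begin{equation}\label{eq:cert}
T_{s,a}w\le w(s),\qquad r(s,a)+T_{s,a}h\le h(s)
\end{equation}
for every $s\notin W$ and every action $a$ possible at $s$.
\end{definition}

One may think of $W$ as the set where the certifying side gives up. The vector $w$
bounds the chance of getting there, and $h$ bounds the reward collected elsewhere.

\begin{lemma}\label{lem:sound}
Let $(\alpha,W,w,h)$ be a certificate for $r$. If $\alpha$ is played from $s$
against any strategy, then $\prob(\lozenge W)\le w(s)$, and almost every run that
avoids $W$ has $\MP_r\le0$.
\end{lemma}

The central step is that the two sides always have complementary certificates.
Both are read off the fixed points of a clipped Bellman equation.

\begin{lemma}\label{lem:exist}
For every reward $r$ there are a certificate $(\pi,W,w,h)$ of Player~1 for $r$ and
a certificate $(\tau,Z,1-w,-h)$ of the adversary for $-r$.
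\end{lemma}

We apply these lemmas to one family of rewards. For $\theta\ge0$, let
$r_\theta(s,a)=\theta-C(s,a)$ if $s\in H$, and $r_\theta(s,a)=-1$ otherwise. Then
$\MP_{r_\theta}=\theta-\DF$ on $L$, and $\MP_{r_\theta}=-1$ outside $L$. Note also
that $\MP_{-r}\le0$ implies $\MP_r\ge0$. For certificates of Player~1 for
$r_\theta$ and of the adversary for $-r_\theta$, named as above,
Lemma~\ref{lem:sound} therefore says:
\begin{align}
\text{under }\pi:&\quad \prob_s\big(L\cap\{\DF<\theta\}\big)\le w(s);
\label{eq:one}\\
\text{under }\tau:&\quad \prob_s(\square\neg Z)\ge w(s),\quad\text{and}\quad
\square\neg Z\subseteq L\cap\{\DF\le\theta\}\ \text{up to a null set}.
\label{eq:two}
\end{align}
Since $\DF\le1$, the choice $\theta=2$ recovers the classical positional
determinacy of reachability games~\cite{ll,condon}.

\begin{corollary}\label{cor:det}
There are positional $\pi,\tau$ and a vector $w$ such that
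$\prob^{\pi,\tau'}_s(L)\le w(s)\le\prob^{\pi',\tau}_s(L)$ for all states $s$ and
all strategies $\pi',\tau'$.
\end{corollary}

\section{Worst-Case Breaking Point}\label{sec:worst}

\subsection{Transient Breaking Point}

Stop the game just after the first disturbance, and let $x\in[0,1]^S$ give the
adversary's payoff in the state reached. The expected payoff from $s$ is
\[
J^{\pi,\tau}(x)(s)=\prob^{\pi,\tau}_s\big(L\cap\{\DT=0\}\big)
+\sum_{s'}\prob^{\pi,\tau}_s(\text{the first disturbance leads to }s')\,x(s').
\]
This is affine and monotone in $x$. With $\pi$ and $\tau$ ranging over the finitely
many positional strategies, define
\[
\Phi_\pi(x)=\max_\tau J^{\pi,\tau}(x),\qquad
\Phi(x)=\min_\pi\Phi_\pi(x),\qquad v_k=\Phi^k(0).
\]
Each $\Phi_\pi$ is monotone, continuous, and \emph{convex}, and
$0=v_0\le v_1\le\dots\le1$. Corollary~\ref{cor:det} shows that nothing is lost by
the restriction to positional strategies.

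\begin{lemma}\label{lem:step}
Let $x\in[0,1]^S$.
\begin{enumerate}
\item[(a)] Some positional $\pi,\tau$ satisfy
$J^{\pi,\tau'}(x)\le\Phi(x)\le J^{\pi',\tau}(x)$ for all strategies $\pi',\tau'$.
In particular, $\Phi(x)=\Phi_\pi(x)$.
\item[(b)] For every positional $\pi$, some positional $\tau$ satisfies
$\Phi_\pi(x)=J^{\pi,\tau}(x)$. For rational $x$, this vector is computable in
polynomial time.
\end{enumerate}
\end{lemma}

By induction, $v_k$ is the probability of loss that the adversary can force with
fewer than $k$ disturbances.

\begin{lemma}\label{lem:finite}
Let $k\ge1$. Some strategy $\pi$ has $\BT(\pi)\ge k$ if and only if $v_k(s_0)<q$.
A positional $\pi$ has $\BT(\pi)\ge k$ if and only if $\Phi_\pi^k(0)(s_0)<q$.
\end{lemma}

The case $t=\omega$ asks for infinitely many strict inequalities, and the limit of
the $v_k$ does not decide it.

\begin{example}
Let $q=1/2$, and let the only ordinary action at $s_0\in S_1$ lead to $G$. If the
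only disturbance leads to $s_0$, $G$, and $B$ with probability $1/3$ each, then
$v_{k+1}(s_0)=(1-3^{-k})/2$ and $\BT=\omega$. If it leads to $G$ and $B$ with
probability $1/2$ each, the limit is again $1/2$, but $\BT=1$.
\end{example}

Convexity resolves this. If one application of $\Phi_\pi$ closes none of the gaps
between a vector and the limit, then no number of applications does.

\begin{lemma}\label{lem:omega}
We have $\BT\ge\omega$ if and only if there are a positional $\pi$ and vectors
$0\le x\le w\le1$ such that
\begin{equation}\label{eq:omega}
x(s_0)<q,\quad w(s_0)\le q,\quad \Phi_\pi(w)\le w,\quad
\Phi_\pi(x)(s)<w(s)\ \text{ whenever }x(s)<w(s).
\end{equation}
Every such $\pi$ has $\BT(\pi)\ge\omega$.
\end{lemma}

\subsection{Frequency Breaking Point}

Here the certificates apply directly. If $w(s_0)<q$, then~\eqref{eq:one} protects
$\pi$ against all frequencies below $\theta$. Otherwise~\eqref{eq:two} lets the
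adversary break every strategy with frequency at most $\theta$, by ceasing to
disturb once $Z$ is visited.

\begin{lemma}\label{lem:freq}
Let $f>0$ be real. We have $\BF\ge f$ if and only if Player~1 has a certificate
$(\pi,W,w,h)$ for $r_f$ with $w(s_0)<q$. Every such $\pi$ has $\BF(\pi)\ge f$.
\end{lemma}

\subsection{Optimal Strategy: Deciding the Threshold}\label{sec:tests}

The conditions $\BT\ge0$ and $\BF\ge f$ with $f\le0$ always hold. The others have
the following nondeterministic tests.

\smallskip\noindent\textbf{Case 1: $\BT\ge t$ with $1\le t<\omega$.}
Guess positional $\pi_1,\dots,\pi_t$ and check that
$(\Phi_{\pi_t}\circ\dots\circ\Phi_{\pi_1})(0)(s_0)<q$.

\smallskip\noindent\textbf{Case 2: $\BT\ge\omega$.}
Guess $\pi$ and $0\le x\le w\le1$, and check~\eqref{eq:omega}.

\smallskip\noindent\textbf{Case 3: $\BF\ge f$ with rational $f>0$.}
Guess $\pi$ and $W$. Minimize $w(s_0)$ over the certificates $(\pi,W,w,h)$ for
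$r_f$, which is a linear program. Accept if it is feasible with minimum below $q$.
Taking $f=2$ tests for an unbreakable strategy, which covers $\BT\ge\natural$ and
$\BF\ge\natural$.

\begin{theorem}\label{thm:main}
Given an SGD $\mathcal G$, a safety or reachability objective $\phi$, and a pair
$(t,f)$ with $t$ in unary or $t\in\{\omega,\natural\}$, deciding whether
$\BP\ge(t,f)$ is in $\NP$, and hence in $\PSPACE$. The same holds for the breaking
point of a given positional strategy. Moreover, a single strategy attains both
components of $\BP$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} also holds for objectives with $\ge p$ in place of $>p$.
Replace ``$<q$'' by ``$\le q$'' and ``$\ge q$'' by ``$>q$'' throughout its proof.
\end{remark}

\section{Budgets in Binary}\label{sec:binary}

A \emph{circuit} is an acyclic network whose gates take maxima, minima, and
rational convex combinations of inputs, earlier gates, and the constant $0$. It
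computes a monotone map $F:[0,1]^N\to[0,1]^N$. An SGD can evaluate a circuit once
per disturbance, provided that every further disturbance is worth using.

\begin{lemma}\label{lem:game}
Given a circuit $F$, a rational $z\in[0,1]^N$ with $F(z)\le z$, and a coordinate
$o$, one can construct an SGD in polynomial time such that, for all $K\ge0$ and
$p\in[0,1]$, we have $\BT\ge K+1$ if and only if $F^K(z)_o>p$. This holds for
safety and for reachability with threshold $p$.
\end{lemma}

The finite-horizon iterations of~\cite{balaji} need not decrease. One can make them
decrease by moving all values close to $1$ and multiplying by $1-\varepsilon$ in
each round. However, the threshold then acquires the factor $(1-\varepsilon)^K$,
which has exponentially many bits. We replace it by
$\prod_i(1-2^i\varepsilon)$, taken over the positions $i$ of the ones in the binary
expansion of $K$. This number is short, and a circuit can maintain it exactly with
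the help of a binary counter.

\begin{lemma}\label{lem:hard}
Given $F$, $z$, and $o$ as in Lemma~\ref{lem:game}, a rational $p\in[0,1]$, and $K$
in binary, deciding whether $F^K(z)_o>p$ is $\EXP$-hard.
\end{lemma}

\begin{theorem}\label{thm:binary}
With $t$ in binary, deciding whether $\BP\ge(t,f)$ is $\EXP$-complete. Hardness
holds with $f=0$, for safety and for reachability. In particular, this problem is
in $\PSPACE$ if and only if $\PSPACE=\EXP$.
\end{theorem}

\section{Conclusions and Future Work}

A clipped Bellman equation and a convexity argument place the worst-case breaking
point problem in $\NP$ for unary and infinite budgets. For binary budgets the
problem is $\EXP$-complete. Our reduction needs choices for both sides, so it does
not apply to a fixed positional strategy with a binary budget. There we obtain only
membership in $\EXP$, and we neither prove nor refute the $\PSPACE$ bound claimed
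in~\cite{grover}. It would be interesting to settle that case and to find similar
certificates for expected breaking points.

\begin{thebibliography}{99}
\small
\bibitem{agr} A.~Abate, M.~Giacobbe, and D.~Roy.
Quantitative supermartingale certificates. arXiv:2504.05065, 2025.
\bibitem{bk} C.~Baier and J.-P.~Katoen.
\emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{balaji} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A.~P\'erez, and
M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019.
arXiv:1807.04920.
\bibitem{blackwell} D.~Blackwell.
Discrete dynamic programming. \emph{Ann.\ Math.\ Statist.}~33, 1962.
\bibitem{bbe} T.~Br\'azdil, V.~Bro\v{z}ek, and K.~Etessami.
One-counter stochastic games. In \emph{FSTTCS}, 2010. arXiv:1009.5636.
\bibitem{cnz} K.~Chatterjee, P.~Novotn\'y, and D.~\v{Z}ikeli\'c.
Stochastic invariants for probabilistic termination. In \emph{POPL}, 2017.
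arXiv:1611.01063.
\bibitem{condon} A.~Condon.
The complexity of stochastic games. \emph{Inf.\ Comput.}~96, 1992.
\bibitem{dallal} E.~Dallal, D.~Neider, and P.~Tabuada.
Synthesis of safety controllers robust to unmodeled intermittent disturbances.
In \emph{CDC}, 2016.
\bibitem{gk} H.~Gimbert and E.~Kelmendi.
Submixing and shift-invariant stochastic games. arXiv:1401.6575.
\bibitem{grover} K.~Grover, M.~Zubia, D.~Chakraborty, M.~Azeem, N.~Jansen, and
J.~K\v{r}et\'insk\'y. Resilient strategies for stochastic systems: How much does it
take to break a winning strategy? In \emph{AAMAS}, 2026. arXiv:2602.24191.
\bibitem{hk} C.~Haase and S.~Kiefer.
The odds of staying on budget. In \emph{ICALP}, 2015. arXiv:1409.8228.
\bibitem{ll} T.~M.~Liggett and S.~A.~Lippman.
Stochastic games with perfect information and time average payoff.
\emph{SIAM Review}~11, 1969.
\bibitem{neider} D.~Neider, A.~Weinert, and M.~Zimmermann.
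Synthesizing optimally resilient controllers. \emph{Acta Informatica}~57, 2020.
\bibitem{puterman} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{schrijver} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{ummels} M.~Ummels and C.~Baier.
Computing quantiles in Markov reward models. In \emph{FoSSaCS}, 2013.
arXiv:1301.1818.
\bibitem{williams} D.~Williams.
\emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\appendix

\section{Certificates for Games with Disturbances (Section~\ref{sec:cert})}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
By~\eqref{eq:cert}, the process $w(X_i)$, stopped on entering $W$, is a nonnegative
supermartingale. It equals $1$ once $W$ is entered, so
$\prob(\lozenge W)\le w(s)$. The variables $\Delta_i=h(X_{i+1})-T_{X_i,a_i}h$ are
bounded martingale differences. On a run avoiding $W$, summing~\eqref{eq:cert}
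gives
\[
\sum_{i<n}r(X_i,a_i)\le h(X_0)-h(X_n)+\sum_{i<n}\Delta_i,
\]
and the right-hand side is almost surely $o(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
For numbers $y_a$ indexed by the actions at $s$, let
\[
\val_s(y_a)=
\begin{cases}
\max_{a\in Av(s)}y_a & s\in S_2,\\
\max\big(\{\min_{a\in Av(s)}y_a\}\cup\{y_d: d\in Av^D(s)\}\big) & s\in S_1.
\end{cases}
\]
By choosing greedily, Player~1 ensures that the executed action has value at most
$\val_s$, and the adversary ensures that it has value at least $\val_s$. Let
$\clip(y)=\min\{1,\max\{0,y\}\}$. For $n\ge1$, consider the equation
\[
u(s)=\clip\Big(\val_s\big(r(s,a)/n+T_{s,a}u\big)\Big)\qquad(s\in S).
\]
Its right-hand side is a monotone continuous self-map of $[0,1]^S$, so iteration
from $0$ converges to a solution $u_n$. Let $\pi_n,\tau_n$ be the greedy positional
strategies for $u_n$, and put $W_n=\{u_n=1\}$ and $Z_n=\{u_n=0\}$. Now
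$\clip(y)<1$ implies $y\le\clip(y)$, and $\clip(y)>0$ implies $y\ge\clip(y)$. Hence
\begin{align*}
r(s,a)/n+T_{s,a}u_n&\le u_n(s)&&\text{if $s\notin W_n$ and $a$ is possible under $\pi_n$,}\\
r(s,a)/n+T_{s,a}u_n&\ge u_n(s)&&\text{if $s\notin Z_n$ and $a$ is possible under $\tau_n$.}
\end{align*}
Pass to a subsequence on which $(\pi_n,\tau_n,W_n,Z_n)$ is a constant
$(\pi,\tau,W,Z)$ and $u_n$ converges to some $w$. Then $w=1$ on $W$ and $1-w=1$ on
$Z$. Letting $n\to\infty$ gives the first inequality of~\eqref{eq:cert} for both
certificates. Taking $h=nu_n$ for any one $n$ in the subsequence gives the second.
\end{proof}

\section{Worst-Case Breaking Point (Section~\ref{sec:worst})}

\subsection{Transient Breaking Point}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Add two sinks, one in $H$ and one outside. Redirect each disturbance $d$ at $s$ to
the first sink with probability $T_{s,d}x$, and to the second otherwise. In the new
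game, the probability of $L$ is $J^{\pi,\tau}(x)$. Corollary~\ref{cor:det} gives a
positional saddle point, whose value must be the min-max $\Phi(x)$. This is~(a).
For~(b), apply~(a) after deleting the actions of Player~1 that $\pi$ does not use.
The redirected game is then an MDP, and $\Phi_\pi(x)$ is the maximal probability of
reaching, or of avoiding, a set of states in it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $L_k=L\cap\{\DT<k\}$. For $k\ge1$, we have $\BT(\pi)<k$ if and only if
$\prob^{\pi,\tau}_{s_0}(L_k)\ge q$ for some $\tau$. The forward direction is
immediate. For the converse, let $\tau$ stop disturbing after $k-1$ disturbances,
which does not decrease the probability of $L_k$.

It remains to show that, from each $s$, Player~1 can ensure $\prob_s(L_k)\le v_k(s)$
and the adversary can ensure $\prob_s(L_k)\ge v_k(s)$. For $k=0$ both quantities
are zero. For $k+1$, let either side follow its strategy from
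Lemma~\ref{lem:step}(a) for $x=v_k$ until the first disturbance, and its strategy
for $k$ afterwards. A run with a disturbance lies in $L_{k+1}$ exactly when its
suffix after the first disturbance lies in $L_k$. Conditioning on the history up to
that point bounds $\prob_s(L_{k+1})$ by $J^{\pi,\tau}(v_k)(s)$, and thus by
$v_{k+1}(s)$, in the required direction.

The second claim is the first one in the game where Player~1 has only the actions
of~$\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
($\Rightarrow$) By Lemma~\ref{lem:finite}, $v_k(s_0)<q$ for all $k\ge1$. Let
$w=\lim_k v_k$, so that $w(s_0)\le q$. By Lemma~\ref{lem:step}(a), one positional
$\pi$ satisfies $v_{k+1}=\Phi_\pi(v_k)$ for infinitely many $k$. Continuity gives
$\Phi_\pi(w)=w$. The sets $\{s:v_k(s)<w(s)\}$ decrease with $k$, so they are
eventually constant. Take $x=v_k$ for a sufficiently large $k$ with
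$v_{k+1}=\Phi_\pi(v_k)$.

($\Leftarrow$) Write $x_\lambda=\lambda x+(1-\lambda)w$. We have
$\Phi_\pi(x)\le\Phi_\pi(w)\le w$, and $\Phi_\pi(x)$ is strictly below $w$ wherever
$x$ is. So $\Phi_\pi(x)\le x_\eta$ for some $\eta\in(0,1]$. For $\lambda\in[0,1]$,
convexity gives
\[
\Phi_\pi(x_\lambda)\le\lambda x_\eta+(1-\lambda)w=x_{\lambda\eta}.
\]
Starting from $0\le x_1$, induction yields $\Phi_\pi^k(0)\le x_{\eta^k}$. Since
$x_{\eta^k}(s_0)<q$, Lemma~\ref{lem:finite} gives $\BT(\pi)\ge k$ for every $k$.
\end{proof}

\subsection{Frequency Breaking Point}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
($\Leftarrow$) By~\eqref{eq:one}, an adversary that keeps $\DF<f$ almost surely
against $\pi$ achieves $\prob_{s_0}(L)\le w(s_0)<q$. Hence $\BF(\pi)\ge f$.

($\Rightarrow$) Let $0\le\theta<f$ and apply Lemma~\ref{lem:exist} to $r_\theta$.
Suppose that $w(s_0)\ge q$. Let the adversary follow $\tau$ until $Z$ is visited,
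and never disturb from then on. Runs that visit $Z$ have $\DF=0$. So
by~\eqref{eq:two} this adversary breaks every strategy with $\DF\le\theta$ almost
surely, contradicting $\BF\ge f$. Thus for every such $\theta$, Player~1 has a
certificate for $r_\theta$ with $w(s_0)<q$.

One pair $(\pi,W)$ occurs for $\theta$ arbitrarily close to $f$. Fix it. The
conditions on $w$ do not involve $\theta$ or $h$, so we keep any one of these
vectors $w$. The pairs $(\theta,h)$ that satisfy the conditions on $h$ form a
polyhedron. Its projection to the $\theta$-axis is a polyhedron, hence closed, and
therefore contains $f$.
\end{proof}

\subsection{Optimal Strategy: Deciding the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Case~1 of Section~\ref{sec:tests} is correct by Lemma~\ref{lem:finite}: the guessed
composition is at least $v_t$ by monotonicity, and equals $v_t$ for some guess by
Lemma~\ref{lem:step}(a). Cases~2 and~3 are correct by Lemmas~\ref{lem:omega}
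and~\ref{lem:freq}. Case~3 clearly takes polynomial time. For the other two, by
Lemma~\ref{lem:step}(b), we only need to bound the lengths of the numbers.

For positional $\pi,\tau$, the coefficients of $J^{\pi,\tau}$ are probabilities of
reaching or avoiding sets in a Markov chain of polynomial size. By Cramer's rule,
they have a common denominator of polynomial length. In Case~1, each step applies
one such map, so it adds polynomially many bits to the common denominator of the
vector. As $t$ is unary, all numbers have polynomial length.

In Case~2, take a witness $(\pi,x,w)$ and fix $\pi$ and $Y=\{s:x(s)<w(s)\}$.
Regard $0\le x\le w\le1$ as unknowns with $x=w$ outside $Y$.
Impose~\eqref{eq:omega}, with its last condition required for $s\in Y$, and expand
each condition on $\Phi_\pi$ into one linear inequality per positional $\tau$. Add
a common slack $\gamma\in[0,1]$ to the strict inequalities and make them
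non-strict. The result is a polytope that has a point with $\gamma>0$, and every
such point is a witness. A vertex maximizing $\gamma$ is determined by $2|S|+1$
equations of polynomial size, so it has polynomial length.

The componentwise comparison is the conjunction of two tests. The lexicographic
comparison also accepts if $\BT\ge t'$, where $t'$ is the successor of $t$, if any,
in $0<1<\dots<\omega<\natural$. Both are therefore in $\NP$. To evaluate a
positional strategy, first delete the other actions of Player~1.

Finally, the supremum $\BT$ is attained. This is clear if it is finite or
$\natural$, and follows from Lemma~\ref{lem:omega} if it is $\omega$. If $\BF=0$, a
strategy attaining $\BT$ attains both components. Otherwise Lemma~\ref{lem:freq}
with $f=\min\{\BF,2\}$ gives a strategy attaining $\BF$. It has $\BT(\pi)\ge\omega$,
and it is unbreakable if any strategy is, so it also attains $\BT$.
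\end{proof}

\section{Budgets in Binary (Section~\ref{sec:binary})}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Take sinks $G$ and $B$, with $B$ standing for the constant $0$. Maximum gates
become states of Player~1 and minimum gates become states of the adversary, with
one action per argument. A convex combination becomes a state with one random
action. Input $i$ becomes a state $c_i\in S_1$. Its only ordinary action leads to
$G$ with probability $z_i$ and to $B$ otherwise. Its only disturbance leads to the
gate computing $F_i$. There are no other disturbances, and $s_0=c_o$.

Every undisturbed run ends in $G$ or $B$, so both objectives give the same $\Phi$.
Put $\zeta^k_i=1-v_{k+1}(c_i)$. By induction along the circuit, $1-v_{k+1}$ at a
gate is the value of that gate on input $\zeta^k$. The adversary's choice at $c_i$
then gives $\zeta^0=z$ and $\zeta^{k+1}=\min\{z,F(\zeta^k)\}$. Since $F$ is
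monotone and $F(z)\le z$, we get $\zeta^k=F^k(z)$. Now apply
Lemma~\ref{lem:finite}.
\end{proof}

The lower bound uses the hardness of \emph{finite-horizon synchronized
reachability}.

\begin{fact}[{\cite[Proposition~6 and Theorems~4, 5, and~7]{balaji}}]\label{fact}
Consider an MDP with rational transition function $P$, a target state, a state
$s^*$, an action $a^*$, and $K\ge1$ in binary. Let $y^0$ be the indicator vector of
the target, and let $y^{k+1}(s)=\max_aP_{s,a}y^k$. Deciding whether
$P_{s^*,a^*}y^{K-1}=y^K(s^*)$ is $\EXP$-hard.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We reduce from the complement of the problem in Fact~\ref{fact}, which is also
$\EXP$-hard. Let $m$ be least with $K<2^m$, and put $\varepsilon=4^{-m}$ and
$\lambda=1-\varepsilon$.

\emph{A constant threshold.}
Let the circuit $A$ map $(y,\bar y,c)$ to $(y',\bar y',c')$, where
\[
y'(s)=\max_aP_{s,a}y,\qquad \bar y'(s)=\min_aP_{s,a}\bar y,\qquad
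c'=\tfrac12y'(s^*)+\tfrac12P_{s^*,a^*}\bar y,
\]
and let $o$ be the last coordinate. When $A$ is iterated from $(y^0,1-y^0,0)$, the
first two blocks after $k$ steps are $y^k$ and $1-y^k$. So after $K$ steps,
coordinate $o$ exceeds $1/2$ exactly when the equality in Fact~\ref{fact} fails.
The circuit $A$ commutes with positive scaling and with adding a constant to all
coordinates. Therefore the vectors
\[
\xi^k=1-\tfrac\varepsilon2+\tfrac\varepsilon2\,A^k(y^0,1-y^0,0)
\]
satisfy $\xi^{k+1}=A(\xi^k)$ and have entries in $[1-\varepsilon/2,1]$. We must
decide whether $\xi^K_o>1-\varepsilon/4$.

\emph{A short decay factor.}
For $0\le k<2^m$ with binary digits $k_0,\dots,k_{m-1}$, let
$g_k=\prod_{i<m}(1-2^i\varepsilon)^{k_i}$. Then
\[
\lambda^{k+1}\le1-(k+1)\varepsilon+\tfrac12(k+1)^2\varepsilon^2
\le1-k\varepsilon-\tfrac\varepsilon2
\le\big(1-\tfrac\varepsilon2\big)g_k\le g_k\le\lambda^k.
\]
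The second step uses $(k+1)^2\varepsilon\le1$. The third and the last use
$\prod_i(1-\delta_i)\ge1-\sum_i\delta_i$ for $\delta_i\in[0,1]$. Thus $g_k$ and all
entries of $g_k\xi^k$ lie in $I_k=[\lambda^{k+1},\lambda^k]$. In particular,
$\mu_j=g_{2^j}/g_{2^j-1}$ lies in $(0,1]$ for $j<m$. If $k<K$ and $j$ is the
position of the lowest zero digit of $k$, then $g_{k+1}=\mu_jg_k$.

\emph{The counter.}
We use the standard dual-rail encoding. Let $b^k$ list the $m$ digits of $k$ and
their negations, writing $\lambda^k$ for true and $\lambda^{k+1}$ for false.
Minimum and maximum then act as conjunction and disjunction. The digits of $k+1$,
their negations, and the statements ``the lowest zero digit of $k$ is at position
$j$'' are monotone formulas of polynomial size in these $2m$ literals. Let
$\mathrm{inc}$ be the circuit for the new literals, and $e_j$ the circuit for the
$j$-th statement. Define
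\[
F(\xi,b)=\Big(\max_{j<m}\min\{\mu_jA(\xi),\ \lambda e_j(b)\},\ \
\lambda\,\mathrm{inc}(b)\Big),
\]
where the scalar $\lambda e_j(b)$ is compared with each entry of $\mu_jA(\xi)$.
Multiplication by $\mu_j$ or $\lambda$ is a convex combination with $0$, so $F$ is
a circuit of polynomial size.

Put $z^k=(g_k\xi^k,b^k)$. We claim that $F(z^k)=z^{k+1}$ for $k<K$. For the second
block this holds by construction. In the first block, let $j$ be the position of
the lowest zero digit of $k$. Then $\mu_jA(g_k\xi^k)=g_{k+1}\xi^{k+1}$ has entries
in $I_{k+1}$, and $\lambda e_j(b^k)$ is the upper end of $I_{k+1}$. So the $j$-th
minimum is $g_{k+1}\xi^{k+1}$. Every other minimum is at most $\lambda^{k+2}$, the
lower end of $I_{k+1}$. This proves the claim.

Take $z=z^0$. Its entries lie in $I_0$ and those of $F(z)$ lie in $I_1$, so
$F(z)\le z$. Finally, $p=(1-\varepsilon/4)\,g_K$ has $O(m^2)$ bits, and
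$F^K(z)_o=g_K\xi^K_o$ exceeds $p$ if and only if $\xi^K_o>1-\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Hardness follows from Lemmas~\ref{lem:game} and~\ref{lem:hard} with
$(t,f)=(K+1,0)$. For membership, only Case~1 of Section~\ref{sec:tests} depends on
the encoding of $t$. Compute $v_1,\dots,v_t$ by trying all positional $\pi$ at each
step. As in the proof of Theorem~\ref{thm:main}, each step adds polynomially many
bits, so the computation takes exponential time.
\end{proof}

\end{document}
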